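\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{enumerate}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of Asymptotic Normality for Generalized Linear Models under Measurement Constraint with Surrogate Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When responses are expensive and a surrogate is available for every unit, a generalized linear model can be fitted on a weighted subsample and then adjusted with the surrogate. The main theorem of Shen and Ning (2025) states that the adjusted estimator is asymptotically normal. We give a self-contained proof in two short steps. A bound on the weighted Hessian yields existence, uniqueness, consistency and a linear expansion together, and a bound on a Bernoulli characteristic function yields the limit. No uniform law of large numbers, argmin theorem or martingale theory is used. For sampling proportional to a fixed positive function of the surrogate and covariates, the original hypotheses suffice. For arbitrary sampling probabilities the printed statement is false. We prove it after correcting one rate and restoring an omitted Lindeberg-type condition, and we show that neither change can be dropped.
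\end{abstract}

\section{Introduction}

In many studies the covariates are recorded for all $N$ units, while the response can be measured for only about $n$ of them. A phenotype in an electronic health record, for instance, may be confirmed only by chart review, although an algorithm can supply an error-prone surrogate for every patient. The analyst must decide which units to label and how to use the surrogate.

For the first question, \citet{zhang2021} derive A-optimal probabilities for generalized linear models (GLMs). Their limit theory has three stages: consistency, from uniform convergence on a compact set and a separation condition; a linearization lemma for consistent roots; and a multivariate martingale central limit theorem. Limit theorems conditional on the full data are given by \citet{wang2022} and \citet{wang2026}.

For the second question, \citet{chen2000} and \citet{tong2020} adjust the subsample estimator by the difference between two fits of a surrogate model. \citet{kluger2025} treat such estimators under unequal sampling probabilities, and \citet{kluger2026} treat adaptive multiwave sampling by symmetrization and chaining. These last two papers allow nonsmooth losses, but keep the probabilities bounded away from zero, which excludes $n/N\to0$.

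\citet{shen2025} combine optimal sampling with this adjustment. Their main theorem, Theorem~2, is the asymptotic normality of the resulting estimator. Its proof imports all three stages from \citet{zhang2021}, argues for the joint normality of a $2p$-dimensional vector, and computes the covariance block by block.

We replace this chain by two observations. First, the inverse probability weights are nonnegative with conditional mean one. Markov's inequality therefore controls the oscillation of the weighted Hessian under any design, and the score equation can be solved without first proving consistency. Second, the weights are independent given the data, so the conditional characteristic function of the linear term is a product that can be estimated directly. The only limit theorems used are the i.i.d.\ law of large numbers and central limit theorem, Slutsky's lemma and L\'evy's continuity theorem.

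The ingredients are classical. Trapping a root in a ball by convexity is the method of \citet{fahrmeir1985}; see also \citet{kuchibhotla2018}. \citet{hjort1993} likewise avoid a separate consistency proof, through a uniform convergence lemma for convex functions and an argmin lemma, neither of which is needed here. Conditioning on the first phase of a two-phase sample is developed by \citet{chen2007}. The characteristic function estimate is the textbook one for Lindeberg's theorem, whose use in Poisson sampling appears in \citet{hajek1964}. Our contribution is the short complete argument for this estimator, together with the conditions under which the theorem is true.

\section{Set up}

Let $(X_i,S_i,Y_i)$, $1\le i\le N$, be i.i.d.\ copies of $(X,S,Y)$, where $X\in\mathbb R^p$. The response $Y$ follows a canonical GLM with cumulant function $b_1$, and the surrogate $S$ has a working GLM with cumulant function $b_2$. From these models we use only that $b_1,b_2$ are convex and that the scores
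\[
\{Y-b_1'(X^T\beta_0)\}X,\qquad \{S-b_2'(X^T\gamma_0)\}X
\]
have mean zero and finite variance. Limits are taken as $N\to\infty$, with $n\le N$ and $n\to\infty$.

The probabilities $\pi_i\in(0,1]$ may depend on the whole data set, for example through a normalizing sum or a pilot fit. Let $\cD$ be the $\sigma$-field generated by all the data and all the $\pi_i$. Given $\cD$, the labeling indicators $R_i$ are independent Bernoulli$(\pi_i)$ variables. The weights $w_i=R_i/\pi_i$ thus satisfy
\begin{equation}\label{eq:w}
w_i\ge0,\qquad E(w_i\mid\cD)=1,\qquad
E\Big(\big\|\sum_i(w_i-1)f_i\big\|^2\,\Big|\,\cD\Big)=\sum_i(\pi_i^{-1}-1)\|f_i\|^2
\end{equation}
for any $\cD$-measurable vectors or matrices $f_i$. Theorems~\ref{thm:cons} and~\ref{thm:clt} do not use the budget constraint $\sum_i\pi_i=n$.

\section{Algorithm and Asymptotic Properties}

\subsection{General Algorithm}

The estimator of \citet{shen2025} is computed as follows.
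\begin{enumerate}
\item Draw the $R_i$, and measure $Y_i$ when $R_i=1$.
\item Let $\hat\beta_n$ solve $\sum_iw_i\{Y_i-b_1'(X_i^T\beta)\}X_i=0$, and let $\hat\gamma_n$ solve $\sum_iw_i\{S_i-b_2'(X_i^T\gamma)\}X_i=0$.
\item Let $\hat\gamma_N$ solve $\sum_i\{S_i-b_2'(X_i^T\gamma)\}X_i=0$.
\item Return $\hat\beta_A=\hat\beta_n-\hat K(\hat\gamma_n-\hat\gamma_N)$, where $\hat K=\hat\Sigma_{12}\hat\Sigma_{22}^{-1}$ estimates $K=\Sigma_{12}\Sigma_{22}^{-1}$.
\end{enumerate}
To define the matrix $\Sigma$, put $h^{(1)}=b_1''(X^T\beta_0)XX^T$, $h^{(2)}=b_2''(X^T\gamma_0)XX^T$, $H_k=Eh^{(k)}$, and
\begin{align*}
\varphi&=H_1^{-1}\{Y-b_1'(X^T\beta_0)\}X,& U&=\frac{\sqrt n}{N}\sum_iw_i\varphi_i,\\
\psi&=H_2^{-1}\{S-b_2'(X^T\gamma_0)\}X,& D&=\frac{\sqrt n}{N}\sum_i(w_i-1)\psi_i.
\end{align*}
Let $\Sigma_N$ be the covariance matrix of $(U^T,D^T)^T$. Its blocks are the sandwich matrices in Theorem~2 of \citet{shen2025}, multiplied by $n/N^2$ to match the $\sqrt n$ scaling in their Algorithm~1. Its limit is $\Sigma$.

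\subsection{Consistency of $\hat\beta_A$}

The first step gives consistency and the linear expansion together.

\begin{theorem}\label{thm:cons}
If, for $k=1,2$:
\begin{enumerate}[(i)]
\item $H_k$ is finite and nonsingular;
\item $\sum_iE(\|h_i^{(k)}\|^2/\pi_i)=o(N^2)$;
\item $b_k$ is three times continuously differentiable, and $|b_k'''(X^T\theta)|\,\|X\|^3\le m(X)$ with $Em(X)<\infty$, for all $\theta$ near $\beta_0$ when $k=1$ and near $\gamma_0$ when $k=2$;
\item $\Sigma_N$ converges to a finite matrix $\Sigma$, with $\Sigma_{22}$ nonsingular;
\end{enumerate}
then, with probability tending to one, each of the three score equations has exactly one solution. Each solution is $\sqrt n$-consistent, and
\begin{equation}\label{eq:lin}
\sqrt n(\hat\beta_n-\beta_0)=U+o_p(1),\qquad \sqrt n(\hat\gamma_n-\hat\gamma_N)=D+o_p(1).
\end{equation}
In particular, $\hat\beta_A-\beta_0=O_p(n^{-1/2})$ whenever $\hat K=O_p(1)$.
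\end{theorem}

Conditions (i) and (iii) are hypotheses of Shen and Ning's normality theorem, and (iv) is presupposed by their definition of the estimator. Their fourth moment and cross moment conditions are not needed. Their separate consistency theorem, which has its own hypotheses of boundedness, compactness and separation, is neither used nor reproved.

Condition (ii) is printed there with the rate $o(N^2n)$. That rate comes from \citet{zhang2021}, whose probabilities sum to one. For probabilities summing to $n$ it becomes $o(N^2)$, and Section~\ref{sec:pois} shows that the printed rate is too weak.

\subsection{Asymptotic Normality of $\hat\beta_A$}

For a square-integrable vector function $f$ of one observation, put $a_i=\sqrt nf_i/N$ and
\[
c_i=(\pi_i^{-1}-1)a_ia_i^T,\qquad \Gamma_N=\sum_ic_i,\qquad
L_N=\sum_i\frac{\|a_i\|^2}{\pi_i}\min\Big(1,\frac{\|a_i\|}{\pi_i}\Big).
\]
Call the design \emph{regular for $f$} if $\Gamma_N-E\Gamma_N\pto0$ and $L_N\pto0$. The first requirement says that the conditional covariance of $\sum_i(w_i-1)a_i$ is asymptotically nonrandom. The second is a Lindeberg condition.

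\begin{theorem}\label{thm:clt}
If (i)--(iv) hold, $\hat K\pto K$, and
\begin{enumerate}
\item[(v)] the design is regular for $\varphi-K\psi$,
\end{enumerate}
then
\[
\sqrt n(\hat\beta_A-\beta_0)\dto N(0,V),\qquad V=\Sigma_{11}-\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21}.
\]
\end{theorem}

Theorem~2 of \citet{zhang2021} assumes $L^2$ stability of the conditional covariance and a fourth moment Lyapunov condition. Shen and Ning invoke that theorem but omit these two assumptions. Condition (v) is a weaker form of them, adapted to independent sampling. It cannot be dropped in general (Section~\ref{sec:lin}), and it is automatic for proportional designs (Section~\ref{sec:app}).

The next two results are not used in the proof of Theorem~\ref{thm:clt}. The first shows that (v) loses nothing when each probability is a common function of the unit's own data.

\begin{proposition}\label{prop:nec}
If (i)--(iv) hold, $\hat K\pto K$, and $\pi_i=\pi^{(N)}(S_i,X_i)$ for nonrandom functions $\pi^{(N)}$, then the conclusion of Theorem~\ref{thm:clt} implies (v).
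\end{proposition}

The second supplies a consistent $\hat K$, for which Shen and Ning give no formula. Let $z=(\varphi^T,\psi^T)^T$. Obtain $\hat z_i$ from $z_i$ by substituting $\hat\beta_n$, $\hat\gamma_n$, the matrix $\hat H_1=N^{-1}\sum_iw_ib_1''(X_i^T\hat\beta_n)X_iX_i^T$, and its analogue $\hat H_2$. Take $\hat\Sigma_{12}$ and $\hat\Sigma_{22}$ to be the corresponding blocks of
\begin{equation}\label{eq:plug}
\sum_i\omega_i\hat z_i\hat z_i^T,\qquad \omega_i=\frac{n}{N^2}\,w_i(\pi_i^{-1}-1).
\end{equation}

\begin{proposition}\label{prop:plug}
If (i)--(iv) hold and the design is regular for $z$, then (v) holds, and \eqref{eq:plug} gives $\hat K\pto K$.
\end{proposition}

\subsection{Weights under Constraints with Surrogates}

Since $\Sigma_{11}-V=K\Sigma_{22}K^T$ is positive semidefinite, Shen and Ning choose the design to minimize the upper bound $\tr\Sigma_{11}$ on $\tr V$. Their rule also has a short proof, which includes the constraint $\pi_i\le1$. Put
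\[
q_i=\{E(\|\varphi_i\|^2\mid S_i,X_i)\}^{1/2}
=\big(E[\{Y_i-b_1'(X_i^T\beta_0)\}^2\mid S_i,X_i]\big)^{1/2}\,\|H_1^{-1}X_i\|.
\]

\begin{theorem}\label{thm:opt}
Let $\pi_i^*=\min(1,q_i/\tau)$, where $\tau>0$ is such that $\sum_i\pi_i^*=n$. Then $\pi^*$ minimizes $\tr\cov(U)$ among all designs that depend only on $(S_j,X_j)_{j\le N}$ and satisfy $\sum_i\pi_i=n$. In particular, $nq_i/\sum_jq_j$ is optimal whenever these numbers are at most one.
\end{theorem}

A unit with $q_i=0$ has $\varphi_i=0$ almost surely and is omitted from $U$. Such a $\tau$ exists when at least $n$ of the $q_i$ are positive. The argument is the classical one for optimal Poisson sampling; compare \citet{wang2022}.

\section{Counterexamples}

Both examples have $X=1$, $\beta_0=\gamma_0=0$, $b_2(t)=t^2/2$ and $K=0$, and satisfy every printed hypothesis of Shen and Ning's Theorem~2. We allow any $\hat K\pto0$, including the true value.

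\subsection{Linear Regression}\label{sec:lin}

This example shows that (v) is needed. Let $Y$ and $S$ be independent standard normal variables, and let $n=k^2$, $N=k^3$ with $k\to\infty$. Take $\pi_i=1/n$ for $i\le n$, and $\pi_i=(n-1)/(N-n)$ for $i>n$. Then $\sum_i\pi_i=n$ and $\sum_i\pi_i^{-1}\sim2N^2/n$, so (i)--(iv) hold with $\Sigma=2I_2$.

By Theorem~\ref{thm:cons}, $\sqrt n\hat\beta_A=n^{-1}\sum_iw_iY_i+o_p(1)$. Given the $R_i$, the leading term is centered normal with variance
\[
n^{-2}\sum_iw_i^2=\sum_{i\le n}R_i+1+o_p(1)\dto M+1,\qquad M\sim\text{Poisson}(1).
\]
The limit of $\sqrt n\hat\beta_A$ therefore has characteristic function $\exp(-u^2/2+e^{-u^2/2}-1)$, and is not normal.

\subsection{Poisson Regression}\label{sec:pois}

This example shows that the rate in (ii) needs correcting, even under (v). Let $Y\sim\text{Poisson}(1)$ and $S=\varepsilon\mathbf 1\{Y\ne1\}$, where $\varepsilon$ is an independent symmetric sign. Put $c=P(S\ne0)=1-e^{-1}$, and let $n/N\to0$. Take $\pi_i=1/(N\sqrt n)$ when $S_i=0$. Otherwise take the constant value, asymptotic to $n/(cN)$, that makes the expected sample size $n$.

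The sums in (ii) are of order $N^2\sqrt n=o(N^2n)$. Since $z=(Y-1,S)^T$ vanishes when $S=0$, and $\pi_i$ is constant elsewhere, (iv) and (v) hold with $\Sigma=\mathrm{diag}(c,c^2)$, and $U\dto N(0,c)$. With probability tending to one no unit with $S_i=0$ is sampled, so $\bar w=N^{-1}\sum_iw_i\pto c$. Now $\sqrt n(e^{\hat\beta_n}-1)=U/\bar w$ and $\hat\gamma_n-\hat\gamma_N=O_p(n^{-1/2})$. Hence $\sqrt n\hat\beta_A\dto N(0,1/c)$, whereas $V=c$.

\section{Application}\label{sec:app}

Uniform sampling, the oracle rule of \citet{zhang2021} and the oracle rule of \citet{shen2025} all take $\pi_i$ proportional to a fixed function of $(S_i,X_i)$. When that function is positive, neither correction has to be assumed.

\begin{corollary}\label{cor:prop}
Let $\pi_i=\min(1,nq_i/\sum_jq_j)$, where now $q_i=q(S_i,X_i)$ for any fixed function $q>0$. If (i), (iii) and (iv) hold and the sums in (ii) are merely finite, then (ii) holds and the design is regular for $z$. Consequently $\sqrt n(\hat\beta_A-\beta_0)\dto N(0,V)$, with $\hat K$ given by \eqref{eq:plug} or by any other consistent estimator.
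\end{corollary}

\section{Conclusion}

The asymptotic normality of $\hat\beta_A$ rests on the two inequalities \eqref{eq:hess} and \eqref{eq:cf} below. The proof allows $n/N\to0$, probabilities that depend on the whole data set, and a misspecified surrogate model. When the probabilities are learned by a particular nonparametric method, such as a random forest, conditions (ii), (iv) and (v) must be checked for that method. We have not done this.

\newpage
\section*{Appendix}

\subsection*{Notation}

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. A subscript $i$ on a function of one observation means evaluation at $(X_i,S_i,Y_i)$. We write $\ii=\sqrt{-1}$ and $x_+=\max(x,0)$.

\subsection*{Proof of Theorem 1 (Consistency)}

Take any one of the three score equations. Write $T$ for its response ($Y$ or $S$), and $b,\theta_0,H$ for its cumulant function, target and expected Hessian. For the full-data equation set $w_i=\pi_i=1$, which preserves (ii). Define
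\[
\ell(t)=\frac1N\sum_iw_i\big\{b(X_i^T(\theta_0+t))-T_iX_i^Tt\big\},\qquad g=-\nabla\ell(0).
\]
The function $\ell$ is convex, and $\theta_0+t$ solves the score equation exactly when $\nabla\ell(t)=0$. Also
\[
\nabla\ell(t)=J(t)t-g,\qquad\text{where } J(t)=\int_0^1\nabla^2\ell(st)\,ds .
\]
With $\bar\psi=N^{-1}\sum_i\psi_i$, the vector $\sqrt nH^{-1}g$ equals $U$, $D+\sqrt n\bar\psi$ or $\sqrt n\bar\psi$ in the three cases. These have bounded second moments, by (iv) and $n\le N$. Hence $g=O_p(n^{-1/2})$.

By \eqref{eq:w}, (ii) and the law of large numbers, $\nabla^2\ell(0)\pto H$. Put $\delta=n^{-1/4}$. By (iii),
\begin{equation}\label{eq:hess}
\sup_{\|t\|\le\delta}\|\nabla^2\ell(t)-H\|\le\|\nabla^2\ell(0)-H\|+\delta\cdot\frac1N\sum_iw_im(X_i)\pto0,
\end{equation}
because the last average is nonnegative with mean $Em(X)$. The same bound holds for $J(t)$.

Let $2\lambda>0$ be the smallest eigenvalue of $H$. With probability tending to one, $\|g\|<\lambda\delta$, and the eigenvalues of $\nabla^2\ell(t)$ and $J(t)$ are at least $\lambda$ on the ball $\|t\|\le\delta$. On the boundary of the ball we then have
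\[
t^T\nabla\ell(t)\ge\lambda\delta^2-\delta\|g\|>0.
\]
So the minimum of $\ell$ over the ball is attained at an interior point $\hat t$, which is a root. It is the only root, since $\ell$ is convex and is strictly convex near $\hat t$. Finally,
\[
\hat t=J(\hat t)^{-1}g=H^{-1}g+o_p(n^{-1/2}).
\]
The three cases give \eqref{eq:lin}. \qed

\subsection*{Proof of Theorem 2 (Asymptotic Normality)}

Take $a_i=\sqrt n(\varphi_i-K\psi_i)/N$. By \eqref{eq:lin}, $\sqrt n(\hat\beta_A-\beta_0)=U-KD+o_p(1)$, and
\[
U-KD=A+B,\qquad A=\frac{\sqrt n}{N}\sum_i\varphi_i,\qquad B=\sum_i(w_i-1)a_i .
\]
The vector $A$ is $\cD$-measurable. Given $\cD$, the vector $B$ has mean zero and covariance $\Gamma_N$. Therefore, by (iv),
\begin{equation}\label{eq:var}
\cov(A)+E\Gamma_N=\cov(U-KD)\to(I,-K)\,\Sigma\,(I,-K)^T=V.
\end{equation}

Fix $u\in\mathbb R^p$. Given $\cD$, the variables $y_i=(w_i-1)u^Ta_i$ are independent and centered. They are bounded by $d_i=|u^Ta_i|/\pi_i$ and have variances $v_i=u^Tc_iu\le d_i^2$. By Taylor's formula, both $E(e^{\ii y_i}\mid\cD)$ and $e^{-v_i/2}$ are within $v_i\min(1,d_i)$ of $1-v_i/2$. Two products of numbers in the unit disk differ by at most the sum of the distances between corresponding factors, so
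\begin{equation}\label{eq:cf}
\big|E(e^{\ii u^TB}\mid\cD)-e^{-u^T\Gamma_Nu/2}\big|\le2\sum_iv_i\min(1,d_i)\le2(1+\|u\|)^3L_N .
\end{equation}
By (v), $E(e^{\ii u^TB}\mid\cD)-e^{-u^T(E\Gamma_N)u/2}$ tends to zero in probability. Being bounded, it also tends to zero in mean. Multiplying by $e^{\ii u^TA}$ and taking expectations gives
\[
Ee^{\ii u^T(A+B)}=e^{-u^T(E\Gamma_N)u/2}\,Ee^{\ii u^TA}+o(1)
=e^{-u^T\{E\Gamma_N+\cov(A)\}u/2}+o(1).
\]
The last step is the i.i.d.\ central limit theorem for $N^{-1/2}\sum_i\varphi_i$, whose characteristic functions converge locally uniformly, applied at the bounded arguments $\sqrt{n/N}\,u$. By \eqref{eq:var} the limit is $e^{-u^TVu/2}$. \qed

\subsection*{Proof of Theorem 3 (Optimization)}

By \eqref{eq:w}, and then by conditioning on $(S_j,X_j)_{j\le N}$,
\[
\tr\cov(U)=\frac{n}{N^2}\sum_iE\frac{\|\varphi_i\|^2}{\pi_i}=\frac{n}{N^2}\,E\sum_i\frac{q_i^2}{\pi_i}.
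\]
The function $x\mapsto q_i^2/x+\tau^2x$ is minimized over $[0,1]$ at $\pi_i^*$, with the convention $0/0=0$. Sum over $i$. The linear terms add up to $\tau^2n$ for both designs, so $\sum_iq_i^2/\pi_i\ge\sum_iq_i^2/\pi_i^*$. \qed

\subsection*{Proof of Proposition 1 (Necessity)}

This proof and the next use a truncation bound. For independent integrable random matrices $C_i$ and $0<\epsilon\le1$,
\begin{equation}\label{eq:trunc}
E\Big\|\sum_i(C_i-EC_i)\Big\|\le\epsilon\Big(\sum_iE\|C_i\|\Big)^{1/2}+2\sum_iE\big(\|C_i\|\mathbf 1\{\|C_i\|>\epsilon^2\}\big).
\end{equation}
To see this, split $C_i$ according to whether $\|C_i\|\le\epsilon^2$. Bound the sum of the centered small parts in $L^2$, and the rest in $L^1$.

Take $f=\varphi-K\psi$. Then $U-KD=\sum_i\xi_i$, where the $\xi_i=w_ia_i+\sqrt nK\psi_i/N$ are centered and i.i.d.\ for each $N$. This sum converges to $N(0,V)$ by assumption and \eqref{eq:lin}, and its covariance converges to $V$.

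We use Feller's converse to Lindeberg's theorem \citep[Section XV.6]{feller1971}: if the row sums of a centered, row-wise i.i.d.\ real array converge to $N(0,\sigma^2)$ and their variances converge to $\sigma^2$, then Lindeberg's condition holds. Let $F(x)=\min(\|x\|^2,\|x\|^3)$, so that $F(x+y)\le8\{F(x)+F(y)\}$. Applied to each coordinate, the converse gives $\sum_iEF(\xi_i)\to0$. Dominated convergence gives $\sum_iEF(\sqrt nK\psi_i/N)\to0$. Hence
\[
EL_N=\sum_iEF(w_ia_i)\to0.
\]

Now apply \eqref{eq:trunc} to $C_i=c_i$. Since $\|c_i\|\le\|a_i\|^2/\pi_i\le(\|a_i\|/\pi_i)^2$,
\[
E\|\Gamma_N-E\Gamma_N\|\le\epsilon(\tr E\Gamma_N)^{1/2}+2EL_N/\epsilon .
\]
The trace is bounded by \eqref{eq:var}. Let $N\to\infty$, and then $\epsilon\to0$. \qed

\subsection*{Proof of Proposition 2 (Covariance Estimation)}

Regularity is preserved by fixed linear maps, which gives (v). Now take $f=z$. Conditioning on $\cD$ shows that $\Sigma_N=E\Gamma_N+\mathrm{diag}(\cov(A),0)$. Thus $\tr\Gamma_N=O_p(1)$, and it suffices to show that \eqref{eq:plug} equals $\Gamma_N+o_p(1)$.

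Apply \eqref{eq:trunc}, conditionally on $\cD$, to $C_i=w_ic_i=\omega_iz_iz_i^T$. Since $\|C_i\|\le(\|a_i\|/\pi_i)^2$, the right side is at most $\epsilon(\tr\Gamma_N)^{1/2}+2L_N/\epsilon$. So $\sum_i\omega_iz_iz_i^T=\Gamma_N+o_p(1)$, and $\sum_i\omega_i\|z_i\|^2=O_p(1)$.

It remains to replace $z_i$ by $\hat z_i$. For either weighted equation, let $\Delta_i$ be the change in the $i$th score when $\theta_0$ is replaced by $\theta_0+\hat t$. By (iii), with probability tending to one, $\|\Delta_i\|\le\|\hat t\|\,\|h_i^{(k)}\|+\|\hat t\|^2m(X_i)$ for all $i$. As $0\le\omega_i\le nw_i^2/N^2$,
\[
\sum_i\omega_i\|\Delta_i\|^2\le2n\|\hat t\|^2\Big\{\frac1{N^2}\sum_iw_i^2\|h_i^{(k)}\|^2+\|\hat t\|^2\Big(\frac1N\sum_iw_im(X_i)\Big)^2\Big\}=o_p(1),
\]
by (ii), $E(w_i^2\mid\cD)=1/\pi_i$ and $\hat t=O_p(n^{-1/2})$. Also $\hat H_k\pto H_k$ by \eqref{eq:hess}. Hence $\sum_i\omega_i\|\hat z_i-z_i\|^2=o_p(1)$, and the Cauchy--Schwarz inequality completes the proof. \qed

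\subsection*{Proof of Corollary 1 (Proportional Designs)}

Let $G=\|h^{(1)}\|^2+\|h^{(2)}\|^2+\|z\|^2$ and $\kappa=1+1/q$. The hypotheses give $E(G_1/\pi_1)<\infty$ for large $N$. Moreover,
\[
\max\Big(1,\frac{q_2}{nq_1}\Big)\le\frac1{\pi_1}\le2+\frac{1}{nq_1}\sum_{j\ge2}q_j .
\]
By independence, the lower bound shows that $\mu=Eq$ and $E(\kappa G)$ are finite. The upper bound then gives $\sum_iE(G_i/\pi_i)=O(N^2/n)$, which implies (ii).

Take $f=z$ and $\bar q=N^{-1}\sum_jq_j$. Since $n/(N\pi_i)=\max(n/N,\bar q/q_i)\le(1+\bar q)\kappa_i$,
\[
L_N\le(1+\bar q)^2\cdot\frac1N\sum_i\kappa_iG_i\min\Big(1,\frac{\kappa_i\|z_i\|}{\sqrt n}\Big)\pto0,
\]
because the mean of the last average tends to zero by dominated convergence.

Finally, $\Gamma_N=N^{-1}\sum_i(\bar q/q_i-n/N)_+z_iz_i^T$. Every subsequence has a further subsequence along which $n/N$ tends to some $\rho$. Along it, replacing $(\bar q,n/N)$ by $(\mu,\rho)$ changes $\Gamma_N$ in $L^1$ by at most
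\[
E\Big|\frac1N\sum_{j\ge2}q_j-\mu\Big|\,E(G/q)+\Big(\frac1N+\Big|\frac nN-\rho\Big|\Big)EG\to0 .
\]
What remains is an average of i.i.d.\ integrable matrices, which converges in $L^1$ to its mean. Hence $E\|\Gamma_N-E\Gamma_N\|\to0$, and the design is regular for $z$. Proposition~\ref{prop:plug} and Theorem~\ref{thm:clt} give the last assertion. \qed

\end{document}
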